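# Broadcast Asymptotics: the exact Pareto frontier of personalized federated learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng, Chadha and Duchi pose personalized federated learning as a multi-criterion problem and compute the limiting risks of several algorithms in a high-dimensional linear model. We determine what *any* algorithm can achieve in the isotropic Gaussian case of their model, when clients differ in sample size and the server broadcasts $B$ nats per coordinate. One explicit integral of their ridge fine-tuning risk gives the whole Pareto frontier, at every budget and noise level. The lower bound holds even if the server sees all data, including that of the client being evaluated. It follows that broadcasting a compressed global model for ridge fine-tuning is strictly suboptimal at every positive budget. It also follows that the criteria conflict: a protocol that is optimal for the clients with the most data guarantees the others nothing beyond local training. The main tool is a single-crossing theorem for Gaussian-design regression. For an arbitrary prior with bounded fourth moment, a Bayes learning curve that falls below a ridge learning curve stays below it.

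## 1 Introduction

In personalized federated learning, $m$ clients with related distributions cooperate through a server, and each wants a model with small risk $L_i$ on its own distribution. Cheng, Chadha and Duchi [CCD21] write this as

$$\underset{\theta_1,\dots,\theta_m}{\text{minimize}}\quad \big(L_1(\theta_1),\dots,L_m(\theta_m)\big). \tag{1}$$

They study linear regression in dimension $d$, with local sample sizes proportional to $d$. Client parameters have norm $\rho$ and lie at distance $r$ from a common center. Let $M(s)$ be the limiting risk of optimally tuned ridge regression started at squared distance $s$ from the truth. They show that training alone has risk $M(\rho^2)$ and that ridge-tuned Federated Averaging (RTFA) has risk $M(r^2)$. The meta-learning and proximal methods they analyze do no better than RTFA.

If communication is free, this settles the isotropic Gaussian case. Ridge regression is asymptotically minimax on spheres [Dic16], so all clients reach their optima together and problem (1) involves no trade-off. The gain from $M(\rho^2)$ to $M(r^2)$, however, comes from an exact copy of a global model. We ask how far each client can get with a finite message, and whether a global model is the right message to send.

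**Contributions:**

1. **Exact frontier** (Sec. 3): For every vector of target risks, we find the least broadcast length, up to $o(d)$ nats. The lower bound covers all protocols, with unlimited uplink, interaction and computation.
2. **Strict separations** (Sec. 3.3): We compute the excess cost of sending a global model for ridge fine-tuning. We also show that clients with different sample sizes cannot all be served optimally at any positive finite budget.
3. **A constraint on all learning curves** (Sec. 4): We prove that a Bayes learning curve cannot cross a ridge learning curve from below. This controls the arbitrary, non-product priors that a message can induce.

**Related Work.** Chen et al. [CZLS21] give minimax rates for personalization, and Schnoor et al. [STJ26] give a large-dimensional analysis of another federated method. Downlink compression [DVBL23] and the use of side information in distributed mean estimation [MST21] have both been studied. We know of no earlier exact trade-off between communication and personalized risk in the proportional regime.

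The closest work is on source coding with decoder side information, for one decoder [WZ76] or several [HB85]. Explicit solutions are known for Gaussian sources with scalar fading that is constant over the block [NTGS12], and for several jointly Gaussian vector problems with known covariances [UW16]. Our protocol adapts the layering and binning of [WZ76, HB85], using Gaussian codebooks for a fixed source vector as in [Lap97].

The new part is the converse. A client's side information arrives through its own random design matrix, so it is not jointly Gaussian with the source. Revealing the design to the encoder restores Gaussianity but gives a strictly weaker bound (Remark 1). Moreover, the message may depend on the side information itself.

Guo et al. [GWSV11] proved a single-crossing property for the scalar Gaussian channel and applied it to a broadcast converse. Theorem 3 is an analogue in the number of regression samples. Reeves and Pfister [RP16] decompose information one measurement at a time, and Barbier et al. [BDMK16] relate in-sample error to estimation error, both for i.i.d. priors. We borrow both ideas. We also use reverse hypercontractivity in a converse, following Liu et al. [LvHV20].

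## 2 The Linear Model

Client $i$ observes $y_i=X_i\theta_i^\star+\xi_i$. The entries of $X_i$ are i.i.d. $N(0,1)$, and $\xi_i\sim N(0,\sigma^2I)$. All designs, noises and parameters are independent. An *instance* consists of a center $\theta_0^\star\in\mathbb R^d$ and one prior per client, subject to

$$\mathbb E\theta_i^\star=\theta_0^\star,\qquad \|\theta_i^\star-\theta_0^\star\|=r,\qquad \|\theta_i^\star\|=\rho .$$

These are the conditions on the priors in [CCD21, Corollary 1]. They make $\langle\theta_0^\star,\theta_i^\star-\theta_0^\star\rangle$ a constant with mean zero. Hence

$$\theta_i^\star-\theta_0^\star\perp\theta_0^\star,\qquad \|\theta_0^\star\|^2=\rho_0^2:=\rho^2-r^2 .$$

The constants $\sigma>0$ and $0<r<\rho$ are fixed and known.

**Assumption 1.** There are $K$ types of client, with $K$ fixed. Type $k$ has $m_k$ clients with $n_k$ samples each. As $d\to\infty$, each $m_k\to\infty$ at an arbitrary rate, and $n_k/d\to\delta_k$, where $0<\delta_1<\dots<\delta_K<\infty$.

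In the notation of [CCD21], $\delta_k=1/\gamma_k$. We do not need their restriction $\gamma_k>1$.

**Definition 1.** In a *protocol with budget $B$*, the server sees all data and a shared random seed $\omega$. It broadcasts a message $W$ taking at most $e^{Bd}$ values, and client $i$ outputs $\hat\theta_i(W,\omega,X_i,y_i)$. The risk $\mathcal R_k$ is the supremum of $\mathbb E\|\hat\theta_i-\theta_i^\star\|^2$ over instances and over clients of type $k$. A sequence of protocols *achieves* $D=(D_1,\dots,D_K)$ if $\limsup_d\mathcal R_k\le D_k$ for all $k$. We write $B^\star(D)$ for the infimum of the budgets at which $D$ is achievable.

The server can simulate the clients. The definition therefore includes every interactive protocol whose complete downlink transcript takes at most $e^{Bd}$ values.

Let $M(\delta,s)$ be the unique positive solution of

$$\frac1M=\frac1s+\frac{\delta}{\sigma^2+M}. \tag{2}$$

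It is strictly increasing in $s$, and it decreases strictly to zero as $\delta\to\infty$. Write $M_k(s)=M(\delta_k,s)$. The optimal RTFA and local ridge risks in [CCD21] are $M_k(r^2)$ and $M_k(\rho^2)$. We also use the function of Verdú and Shamai [VS99],

$$C(\delta,s)=\frac12\log\frac sM+\frac\delta2\left[\log\Big(1+\frac M{\sigma^2}\Big)-\frac{M}{\sigma^2+M}\right],\qquad M=M(\delta,s),$$

and write $C_k(s)=C(\delta_k,s)$. Differentiating and using (2) gives

$$\partial_sC=\frac1{2s}-\frac{M}{2s^2}>0,\qquad \partial_\delta C=\frac12\log\Big(1+\frac M{\sigma^2}\Big). \tag{3}$$

## 3 Fine-tuning from a finite broadcast

Suppose $D_k>M_k(r^2)$ for all $k$. We express each target as a squared radius,

$$s_k=\max\{s\le\rho^2: M_k(s)\le D_k\},\qquad s_{\min}=\min_k s_k .$$

We will show that $B^\star(D)$ equals

$$\boxed{\ \Phi(D)=\frac12\log\frac{1-r^2/\rho^2}{1-r^2/s_{\min}}+\frac12\int_{s_{\min}}^{\rho^2}\frac{\max\{M_k(t): s_k\le t\}}{t^2}\,dt .\ } \tag{4}$$

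Each level of precision $t$ is priced by the type with the least data among those that need it.

### 3.1 Layered ridge tuning

Call type $k$ *active* if $s_k<\min(\rho^2,s_1,\dots,s_{k-1})$. Inactive types do not affect (4). Let the subscript $(j)$ denote the $j$th of the $J$ active types, and put $s_{(0)}=\rho^2$ and $u_j=s_{(j)}-r^2$. Then $u_0>\dots>u_J>0$, and (3) gives

$$\Phi(D)=\sum_{j=1}^J b_j,\qquad b_j=\frac12\log\frac{u_{j-1}}{u_j}-I_j,\qquad I_j=C_{(j)}(s_{(j-1)})-C_{(j)}(s_{(j)}). \tag{5}$$

The protocol uses the RTFA objective to decode as well as to fine-tune. For data $(X,y)$ and a center $\psi$, let

$$Q_s(\psi)=\min_\theta\Big\{\frac{\|y-X\theta\|^2}{\sigma^2}+\frac ds\|\theta-\psi\|^2\Big\}. \tag{6}$$

> **Algorithm 1** (layered ridge tuning, with slack $\epsilon>0$)
>
> 1. For each $j\le J$, the seed specifies a codebook $\mathcal C_j$ of $\lceil(u_{j-1}/u_j)^{d/2}e^{\epsilon d}\rceil$ independent $N(0,(u_{j-1}-u_j)I/d)$ vectors. Each codeword gets an independent uniform label from a set of size $\lceil e^{(b_j+3\epsilon)d}\rceil$.
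> 2. The server averages $X_i^Ty_i/n$ over clients, where $n$ is the client's sample size. It rescales the average to a vector $w_0$ of norm $\rho_0$. For $j=1,\dots,J$, it picks $\phi_j\in\mathcal C_j$ minimizing $\big|\|w_{j-1}-\phi\|^2-u_j\big|$, sets $w_j=w_{j-1}-\phi_j$, and broadcasts the label of $\phi_j$.
> 3. A client starts from $\psi=0$ and $s=\rho^2$. It processes, in order, each layer $j$ for which it has at least $n_{(j)}$ samples. It sets $s=s_{(j)}$ and finds the codeword $\phi$ with the broadcast label that minimizes $Q_s(\psi+\phi)$ on its first $n_{(j)}$ samples. It then adds $\phi$ to $\psi$.
> 4. The client solves (6) on all its data with the final $(\psi,s)$, and projects the minimizer onto the ball of radius $\rho$.

**Theorem 1.** *Let Assumption 1 hold, and let $D_k>M_k(r^2)$ for all $k$. For every $\epsilon>0$, Algorithm 1 achieves $D$. Consequently $B^\star(D)\le\Phi(D)$.*

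### 3.2 A matching lower bound

**Theorem 2.** *Let Assumption 1 hold. If a sequence of protocols with budget $B<\infty$ achieves $D$, then $D_k>M_k(r^2)$ for all $k$, and $B\ge\Phi(D)$. Hence $B^\star=\Phi$.*

The two ridge risks of [CCD21] are the endpoints of this frontier. As $B\to0$, the best risk tends to that of local ridge regression. As $B\to\infty$, it tends to that of RTFA, which no finite budget attains.

Theorem 2 applies to any larger model that contains ours. The matching upper bound uses the isotropic Gaussian design and the common values of $r,\rho,\sigma$. It is a statistical statement, since Algorithm 1 takes exponential time.

### 3.3 Comparison to Naive Protocols

Call a protocol *naive* if $(W,\omega)$ alone determines a global model $\psi$ with $\|\psi\|\le\rho$, and each client outputs the ridge estimator centered at $\psi$, with a fixed positive penalty for each type. This includes RTFA with any compression of a bounded global model.

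**Corollary 1.** *Under Assumption 1, a naive protocol that achieves $D$ has budget at least*

$$\frac12\log\frac{\rho^2-r^2}{s_{\min}-r^2}=B^\star(D)+\sum_{j=1}^J I_j .$$

*The excess is positive whenever some target improves on local ridge regression.*

For example, take one type with $\delta=1/2$, $\sigma^2=1$, $r^2=4/3$ and $\rho^2=14.4$. Local ridge regression has risk $8$, and RTFA has risk $1$. Reaching risk $2$ costs about $0.72$ nats per coordinate, while a naive protocol needs about $1.03$.

**Corollary 2.** *Let Assumption 1 hold and fix $0<B<\infty$. Let $D_K^\circ$ be the infimum of the risks that type $K$ can achieve with budget $B$. If protocols with budget $B$ achieve $D$ with $D_K=D_K^\circ$, then $D_k\ge M_k(\rho^2)$ for every $k<K$.*

The conflict is asymmetric. By (4), giving type $1$ the squared radius $s$ gives every other type the same radius at no extra cost.

**Remark 1.** Let $K=1$, and let $\mu_\delta$ be the limiting spectral law of $X^TX/d$. Put

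$$v_s(t)=\frac{\sigma^2}{t+\sigma^2/s}-\frac{\sigma^2}{t+\sigma^2/r^2}.$$

Formula (4) says that excess risk $\int v_s\,d\mu_\delta$ over RTFA costs $\frac12\int\log(v_{\rho^2}/v_s)\,d\mu_\delta$. If the encoder could tailor its message to one known design, Gaussian Wyner–Ziv theory would replace $v_s$ by the reverse water-filling allocation $\min(v_{\rho^2},\text{const})$. For $r^2<s<\rho^2$, the function $v_s$ is nonconstant and strictly below $v_{\rho^2}$. The classical bound is therefore strictly smaller than (4), even for one type.

## 4 Learning curves under arbitrary priors

Conditioning on a message can turn a simple prior into a lattice, a code or a mixture, and the Bayes risk may then jump as samples are added. Theorem 2 rests on a constraint that holds in all these cases.

For each $d$, let $(\theta,V)$ be any random pair with $\theta\in\mathbb R^d$, and assume $\sup_d\mathbb E\|\theta\|^4<\infty$. Let $y_l=x_l^T\theta+\xi_l$, where the $x_l\sim N(0,I)$ and $\xi_l\sim N(0,\sigma^2)$ are independent of each other and of $(\theta,V)$. Define

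$$Z_n=(x_l,y_l)_{l\le n},\qquad e_n=\theta-\mathbb E[\theta\mid V,Z_n],\qquad L(n)=\mathbb E\|e_n\|^2 .$$

**Theorem 3.** *Suppose $n_0/d\to\delta_0\in(0,\infty)$ and $\limsup_d L(n_0)\le M(\delta_0,s)$ for some $s>0$. Then for every finite $T>\delta_0$,*

$$\limsup_{d\to\infty}\ \max_{n_0\le n\le Td}\big[L(n)-M(n/d,s)\big]\le0 .$$

Thus, if side information is worth a starting point at squared distance $s$ at one sample size, it is worth at least that much at every larger one. No independence, symmetry or smoothness of the prior is required.

## 5 Proofs

### 5.1 Additional Notation

For an $n\times d$ standard Gaussian matrix $X$ with $n/d\to\delta\in(0,\infty)$, and for $c,s>0$, put

$$A=X^TX/d,\qquad R=(A+cI)^{-1},\qquad \Lambda_s=\sigma^2I+sXX^T/d .$$

Then $Q_s(\psi)=(y-X\psi)^T\Lambda_s^{-1}(y-X\psi)$. The minimizer in (6) is $\psi+RX^T(y-X\psi)/d$ with $c=\sigma^2/s$. We write $\Gamma$ for standard Gaussian measure in any dimension, $h$ for differential entropy, and $\overset p\to$ for convergence in probability.

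### 5.2 Results from previous work

**Marchenko–Pastur law** [BS10]. The spectral law of $A$ converges to a compactly supported law $\mu_\delta$, and $\|A\|_{\rm op}$ has bounded moments of all orders. We have $d^{-1}\operatorname{tr}R\overset p\to\tau$ and $d^{-1}\operatorname{tr}R^2\overset p\to\tau_2$, where $\tau>0$ and

$$c=\frac1\tau-\frac\delta{1+\tau},\qquad \frac1{\tau_2}=-\frac{dc}{d\tau}=\frac1{\tau^2}-\frac{\delta}{(1+\tau)^2}. \tag{7}$$

For $c=\sigma^2/s$, comparison with (2) gives

$$M(\delta,s)=\sigma^2\tau,\qquad \partial_\delta M(\delta,s)=-\frac{\sigma^2\tau_2}{1+\tau}. \tag{8}$$

Also $\frac1{2d}\log\det(I+sA/\sigma^2)\to C(\delta,s)$ in $L^1$. Indeed, the limit vanishes at $s=0$ and has $s$-derivative $(1-c\tau)/(2s)$, which agrees with (3).

**Reverse hypercontractivity** [Bor82]. Let $G',\tilde G$ be independent standard Gaussian vectors, and let $G=\varrho G'+\sqrt{1-\varrho^2}\,\tilde G$ with $0<\varrho<1$. For measurable sets $\mathcal A,\mathcal B$,

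$$\mathbb P(G'\in\mathcal B,\ G\in\mathcal A)\ge\big(\Gamma(\mathcal A)\Gamma(\mathcal B)\big)^{1/(1-\varrho)}. \tag{9}$$

**Transportation inequality** [Tal96]. Any law $\nu$ can be coupled with $\Gamma$ at mean squared distance at most $2\,\mathrm{KL}(\nu\|\Gamma)$.

### 5.3 Useful Lemmas

**Lemma 1.** *Let $y=X\theta+\xi$. Suppose $\theta-\psi=v+o_P(1)$ in norm, where $v$ is independent of $(X,\xi)$ and $\|v\|^2\overset p\to s$. Then $Q_s(\psi)/n\overset p\to1$, and the minimizer in (6) has squared error converging in probability to $M(\delta,s)$.*

*Proof.* Since $\|X\|_{\rm op}^2=O_P(d)$, changing $\theta-\psi$ by $o_P(1)$ changes both quantities by $o_P(1)$. When $\theta-\psi=v$, their conditional laws depend only on $\|v\|$, by rotation invariance. We may therefore take $v\sim N(0,sI/d)$. Given $X$, we then have $Q_s(\psi)\sim\chi^2_n$, and the error vector is $N(0,\sigma^2R/d)$. Now apply (8). ∎

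The next lemma is the core of the lower bound. It shows that the Bayes error must load on the poorly observed directions of the design. The bound is an equality for an isotropic Gaussian prior when $c$ is its optimal ridge parameter.

**Lemma 2.** *In the setting of Section 4, suppose that along a sequence of dimensions $n/d\to\delta\in(0,\infty)$, $L(n)\to\ell>0$, and $L(n-1)-L(n)\to0$. Build $R$ from the first $n$ samples. Then for every $c>0$,*

$$\liminf\ \mathbb E[e_n^TRe_n]\ \ge\ \tau\ell\Big(1-\frac{\delta\tau}{1+\tau}\cdot\frac{\ell}{\sigma^2+\ell}\Big)^{-1}.$$

The bracket is positive because $\delta\tau/(1+\tau)=1-c\tau<1$.

*Proof.* Write $e=e_n$, and note that $\mathbb E\|e\|^4$ is bounded. Define a measure $\nu_d$ on $[0,\infty)$ by $\int f\,d\nu_d=\mathbb E[e^Tf(A)e]$. Its mass tends to $\ell$, and its first moment is bounded by Cauchy–Schwarz.

Pass to a subsequence that attains the liminf and along which $\nu_d$ converges weakly to some $\nu$ of mass $\ell$. Put $F(c)=\int(t+c)^{-1}d\nu(t)>0$. For every $c>0$,

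$$\mathbb E[e^TRe]\to F,\qquad \mathbb E\|Re\|^2\to-F',\qquad \mathbb E[e^TRARe]\to F+cF'.$$

Now remove the last sample. Let $x=x_n$, $e_-=e_{n-1}$ and $R_-=(A-xx^T/d+cI)^{-1}$. The vector $x$ is independent of $(e_-,R_-)$. We have $\mathbb E\|e-e_-\|^2=L(n-1)-L(n)\to0$. Also

$$(R_--R)e_-=Rx\,(x^TR_-e_-)/d$$

has second moment $O(1/d)$. Hence

$$\mathbb E[e_-^TR_-e_-]\to F,\qquad \mathbb E\|R_-e_-\|^2\to-F'.$$

Put $w_-=x^TR_-e_-$ and $w=x^TR_-e$. Then $w=w_--\mathbb E[w_-\mid V,Z_n]$. In particular $\mathbb Ew^4\le16\,\mathbb Ew_-^4$ is bounded.

The innovation $\eta=x^Te_-+\xi_n$ is a function of $(V,Z_n)$. The conditional mean predicts $w_-$ at least as well as any multiple of $\eta$, so

$$\mathbb Ew^2\le\mathbb Ew_-^2-\frac{(\mathbb E[w_-\eta])^2}{\mathbb E\eta^2}\ \longrightarrow\ -F'-\frac{F^2}{\sigma^2+\ell}.$$

By exchangeability of the samples and the Sherman–Morrison formula,

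$$\mathbb E[e^TRARe]=\frac nd\,\mathbb E(x^TRe)^2=\frac nd\,\mathbb E\frac{w^2}{(1+x^TR_-x/d)^2}.$$

Here $0\le x^TR_-x/d\overset p\to\tau$, and $w^2$ is uniformly integrable. Therefore, for all $c>0$,

$$F+cF'\le\frac{\delta}{(1+\tau)^2}\Big(-F'-\frac{F^2}{\sigma^2+\ell}\Big). \tag{10}$$

Use $\tau$ as the independent variable. By (7), $c+\delta/(1+\tau)^2=-\tau\,dc/d\tau$. Thus (10) reads

$$\frac{d}{d\tau}\Big(\frac\tau F\Big)=\frac{F-\tau\,dF/d\tau}{F^2}\le-\frac{\delta}{(1+\tau)^2(\sigma^2+\ell)}.$$

As $c\to\infty$ we have $c\tau\to1$ and $cF\to\ell$, so $\tau\to0$ and $\tau/F\to1/\ell$. Integrating from $\tau=0$ gives

$$\frac\tau F\le\frac1\ell-\frac{\delta\tau}{(1+\tau)(\sigma^2+\ell)},$$

which is the claim. ∎

### 5.4 Proof of Theorem 1

Fix any sequence of instances and any sequence of clients $i$ of one type. Put $\psi_j=\phi_1+\dots+\phi_j$, with $\psi_0=0$.

> **Proof Outline**
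>
> **Step 1.** The residuals satisfy $\|w_j\|^2\overset p\to u_j$.
>
> **Step 2.** Each center $\psi_j$ satisfies the hypothesis of Lemma 1.
>
> **Step 3.** The client decodes its layers with probability tending to one.
>
> **Step 4.** Fine-tuning then reaches the target.

**Step 1.** We use induction, starting from $\|w_0\|^2=u_0$. Condition on $w=w_{j-1}$. Let $P$ be the law of a codeword $\phi$ of $\mathcal C_j$. Let $P_w$ be its conditional law given that $\phi$ plus an independent $N(0,u_jI/d)$ vector equals $w$. Under $P_w$,

$$w-\phi\sim N\Big(\frac{u_j}{u_{j-1}}w,\ \frac{u_j(u_{j-1}-u_j)}{u_{j-1}d}I\Big),$$

so $\|w-\phi\|^2\overset p\to u_j$. By Bayes' rule,

$$\frac{dP}{dP_w}=\Big(\frac{u_j}{u_{j-1}}\Big)^{d/2}\exp\Big(\frac d2\Big[\frac{\|w-\phi\|^2}{u_j}-\frac{\|w\|^2}{u_{j-1}}\Big]\Big).$$

Fix $0<a<\epsilon u_j/2$. With probability tending to one over $w$, the set $\{\phi:|\|w-\phi\|^2-u_j|\le a\}$ therefore has $P$-measure at least $(u_j/u_{j-1})^{d/2}e^{-\epsilon d/2}$. The codebook is independent of $w$, so it meets this set with probability tending to one.

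**Step 2.** The vectors $X_i^Ty_i/n$ are independent across clients, with mean $\theta_0^\star$ and bounded total variance. Hence $\|w_0-\theta_0^\star\|\overset p\to0$. Let $O$ be the plane rotation taking $\theta_0^\star$ to $w_0$, so that $\|O-I\|_{\rm op}\overset p\to0$.

The rotated codebooks $O^T\mathcal C_j$ have the original law and are independent of all client parameters and data. The vector $w_j^\circ=O^Tw_j$ is the residual obtained by encoding $\theta_0^\star$ with these codebooks. It is therefore independent of $(\theta_i^\star,X_i,\xi_i)$, and its law is invariant under rotations fixing $\theta_0^\star$.

Since $\theta_i^\star-\theta_0^\star\perp\theta_0^\star$, this invariance gives $\langle\theta_i^\star-\theta_0^\star,w_j^\circ\rangle\overset p\to0$. Using $\psi_j=w_0-w_j$, we obtain

$$\theta_i^\star-\psi_j=v_j+o_P(1),\qquad v_j=\theta_i^\star-\theta_0^\star+w_j^\circ,\qquad \|v_j\|^2\overset p\to s_{(j)},$$

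with $v_j$ independent of $(X_i,\xi_i)$.

**Step 3.** It suffices to bound the error at layer $j$ when the decoder is given the true $\psi_{j-1}$. Let $(X,y)$ be the first $n_{(j)}$ samples, and put $\tilde y=y-X\psi_{j-1}$. Let $p_s$ be the $N(0,\Lambda_s)$ density. Among codewords with the broadcast label, the decoder maximizes

$$\imath(\phi)=\log\frac{p_{s_{(j)}}(\tilde y-X\phi)}{p_{s_{(j-1)}}(\tilde y)}.$$

By Step 2 and Lemma 1, the two quadratic forms in $\imath(\phi_j)$ differ by $o_P(d)$. The log-determinants then give $\imath(\phi_j)/d\overset p\to I_j$.

The codebook $\mathcal C_j$ is independent of $(X,\tilde y)$, and Gaussian convolution gives $\int e^{\imath}dP=1$. By Markov's inequality, the expected number of codewords with $\imath\ge(I_j-\epsilon)d$ is at most

$$|\mathcal C_j|\,e^{-(I_j-\epsilon)d}\le2e^{(b_j+2\epsilon)d}.$$

Labels are independent of the data and the codewords. So the probability that such a codeword other than $\phi_j$ shares the label of $\phi_j$ is at most $2e^{-\epsilon d}$.

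**Step 4.** Let the client have type $k$, and let $j\ge0$ be its last layer. The definition of an active type gives $s_{(j)}\le s_k$. By Steps 2 and 3 and Lemma 1, the loss before projection converges in probability to $M_k(s_{(j)})\le D_k$.

Projection cannot increase the loss, and it bounds the loss by $4\rho^2$. The limiting expected loss is thus at most $D_k$. The sequences of instances and clients were arbitrary, so $\limsup\mathcal R_k\le D_k$. The message has length $(\Phi(D)+3J\epsilon)d+O(1)$. ∎

### 5.5 Proof of Theorem 2

We use Theorem 3, which is proved independently in Section 5.6. Projecting if necessary, assume all outputs have norm at most $\rho$.

> **Proof Outline**
>
> **Step 1.** The message carries only $o(d)$ nats about some client of each type.
>
> **Step 2.** A fresh client can imitate that client with probability $e^{-2\beta d}$, for arbitrarily small $\beta$.
>
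> **Step 3.** Repetition and validation give the fresh client the same risk.
>
> **Step 4.** Theorem 3 bounds the information in the message about the fresh parameter.
>
> **Step 5.** A van Trees argument bounds the remaining information about the center.
>
> **Step 6.** The two bounds add to $\Phi$.

Let $g_0,g_1,\dots,g_m$ be independent standard Gaussian vectors in $\mathbb R^d$, and let $\Pi$ project onto $g_0^\perp$. Take

$$\theta_0^\star=\rho_0\frac{g_0}{\|g_0\|},\qquad \theta_i^\star=\theta^\star(g_i):=\theta_0^\star+r\frac{\Pi g_i}{\|\Pi g_i\|}.$$

For each $g_0\neq0$ this is an instance. Run the protocol, and put $V=(W,\omega)$ and $\theta_0=\rho_0g_0/\sqrt d$. Then

$$I(\theta_0;V)=I(\theta_0;W\mid\omega)\le Bd. \tag{11}$$

Fix $0<\epsilon<\sigma$ and put $\tilde\sigma^2=\sigma^2-\epsilon^2$. A *fresh client* has parameter $\theta=\theta_0+\Delta$ with $\Delta\sim N(0,r^2I/d)$, and has noise variance $\tilde\sigma^2$. Its $\Delta$, design and noise are independent of $(\theta_0,V)$. Let $L$ be its learning curve, as in Section 4. Steps 1–3 show that

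$$\limsup_d\ L(n_k+\lceil\epsilon d\rceil)\le D_k\qquad\text{for every }k. \tag{12}$$

**Step 1.** Write $\xi_i=\tilde\sigma\zeta_i+\epsilon z_i$ with $\zeta_i,z_i$ independent standard Gaussian vectors. Let $G_i=(g_i,X_i,\zeta_i)$ and $U=(g_0,V)$. The pairs $(G_i,z_i)$ are independent of one another and of $(g_0,\omega)$, so

$$\sum_iI(G_i,z_i;U)\le I\big((G_i,z_i)_{i\le m};W\mid g_0,\omega\big)\le Bd .$$

We can therefore fix a client $i$ of type $k$ with

$$I(G_i,z_i;U)\le Bd/m_k=o(d). \tag{13}$$

Given $U=u$, this client's loss is a deterministic function $f_u(G_i,z_i)\in[0,4\rho^2]$. Let $q(u)$ be its conditional mean, so that $\limsup\mathbb Eq(U)\le D_k$.

Fix $a\in(0,1/2)$ and let $\mathcal A_u=\{f_u\le q(u)+a\}$. By Markov's inequality, $\mathcal A_u$ has conditional probability at least $p=a/(4\rho^2+a)$. Data processing gives

$$\mathrm{KL}\big(P_{G_i,z_i\mid U=u}\,\|\,\Gamma\big)\ge p\log\frac1{\Gamma(\mathcal A_u)}-\log2 .$$

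The left side has mean $o(d)$ by (13). So there is a deterministic sequence $\eta_d\to0$ such that, with probability tending to one,

$$\Gamma(\mathcal A_U)\ge e^{-\eta_dd},\qquad \|\theta_0-\theta_0^\star\|\le\eta_d .$$

Call such values of $U$ *typical*.

**Step 2.** Fix a typical $u$, and fix $\alpha\in(0,1)$. Put $\varrho=\sqrt{1-\alpha^2}$. Represent the fresh client and its first $n_k$ samples by a standard Gaussian $G'=(g',X',\zeta')$, so that

$$\theta=\theta_0+rg'/\sqrt d,\qquad y'=X'\theta+\tilde\sigma\zeta'.$$

In a *trial*, the fresh client draws a standard Gaussian pair $(\tilde X,z)$ and computes

$$\hat\theta_i\big(V,\ \varrho X'+\alpha\tilde X,\ y'+\epsilon z\big).$$

To analyze a trial, extend $\tilde X$ to a standard Gaussian $\tilde G=(\tilde g,\tilde X,\tilde\zeta)$. Put

$$G=(g,X,\zeta)=\varrho G'+\alpha\tilde G,\qquad H=X\theta^\star(g)+\tilde\sigma\zeta-y'.$$

There is an event $\mathcal E$ determined by $(G',\tilde G)$, of probability at least $1-e^{-c_\alpha d}$ for large $d$, on which

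$$\|\theta^\star(g)-\theta\|\le\kappa\alpha,\qquad \|H\|\le\kappa\alpha\sqrt d. \tag{14}$$

Here $c_\alpha>0$ does not depend on $u$, and $\kappa$ depends only on the model constants.

To see this, let $\mathcal E$ require that $|\|\Pi g\|-\sqrt d|$ and $\|(I-\Pi)g\|$ be at most $\alpha\sqrt d$. Also require that the Euclidean or operator norm of each component of $G'$ and $\tilde G$ be at most a large constant times $\sqrt d$. Gaussian concentration gives the probability bound. The first inequality in (14) follows from typicality and $1-\varrho\le\alpha$. The second follows from

$$H=(X-X')\theta^\star(g)+X'(\theta^\star(g)-\theta)+\tilde\sigma(\zeta-\zeta').$$

Say a trial *succeeds* if its output is within $\sqrt{q(u)+a}+\kappa\alpha$ of $\theta$. Let $\pi(G')$ be the conditional probability of success. Put

$$\beta=\kappa^2\alpha^2/\epsilon^2,\qquad \mathcal B=\{G':\pi(G')\le e^{-2\beta d}\}.$$

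On $\mathcal E$, if $(G,z)\in\mathcal A_u$, then the trial with draws $(\tilde X,z+H/\epsilon)$ succeeds. This is because it gives $\hat\theta_i$ exactly the data generated by $(G,z)$. For a fixed vector $H$ and any set $S$, Cauchy–Schwarz gives

$$\mathbb P(z+H/\epsilon\in S)\le e^{\|H\|^2/(2\epsilon^2)}\,\mathbb P(z\in S)^{1/2}.$$

Apply this given $(G',\tilde G)$, and then use Jensen's inequality over $\tilde G$:

$$\mathbb P\big(G'\in\mathcal B,\ (G,z)\in\mathcal A_u\big)\le e^{-c_\alpha d}+e^{\beta d/2}\,\mathbb E\big[1_{\mathcal B}\sqrt{\pi(G')}\big]\le e^{-c_\alpha d}+e^{-\beta d/2}.$$

Adjoin to $G'$ an unused vector that is $\varrho$-correlated with $z$. Then (9) applies to the left side, and it gives

$$\Gamma(\mathcal B)\le e^{\eta_dd}\big(e^{-c_\alpha d}+e^{-\beta d/2}\big)^{1-\varrho}\to0,$$

uniformly over typical $u$.

**Step 3.** The fresh client runs $\lceil e^{3\beta d}\rceil$ independent trials. If $G'\notin\mathcal B$, one of them succeeds except with probability at most $\exp(-e^{\beta d})$.

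The client selects the output $\hat\vartheta$ with the smallest mean squared residual on its remaining $n'=\lceil\epsilon d\rceil$ samples. For a fixed candidate $\vartheta$, this residual has law $(\tilde\sigma^2+\|\vartheta-\theta\|^2)\chi^2_{n'}/n'$. Moreover,

$$\mathbb P\big(|\chi^2_{n'}/n'-1|>a\big)\le2e^{-n'a^2/8}.$$

Take $\alpha$ small enough that $3\beta<\epsilon a^2/8$. A union bound shows that, with probability tending to one,

$$\tilde\sigma^2+\|\hat\vartheta-\theta\|^2\le\frac{1+a}{1-a}\Big[\tilde\sigma^2+\big(\sqrt{q(U)+a}+\kappa\alpha\big)^2\Big].$$

The loss is always at most $(\rho+\|\theta\|)^2$, which is uniformly integrable. The posterior mean does at least as well as this randomized estimator. Take expectations, and let $d\to\infty$, then $\alpha\to0$, then $a\to0$. This proves (12).

**Setup for Steps 4 and 5.** We now bound $I(\theta_0;V)$ using only the fresh client. In these two steps we write $\sigma^2$ for its noise variance and use generic parameters $n_j,\delta_j,s_j$. We assume

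$$\limsup_d L(n_j)\le M(\delta_j,s_j),\qquad j=1,\dots,J, \tag{15}$$

where $n_j/d\to\delta_j$, $0<\delta_1<\dots<\delta_J$, and $\rho^2=s_0>s_1>\dots>s_J>r^2$. Since $\Delta$ is independent of $(\theta_0,V)$,

$$I(\theta_0;V)=I(\theta;V)+I(\theta_0;V\mid\theta). \tag{16}$$

**Step 4.** Fix $T=\delta_{J+1}>\delta_J$ and let $N=\lfloor Td\rfloor$. Data processing and the chain rule give

$$I(\theta;V)\ge I(Z_N;V)\ge\sum_{n=n_1}^{N-1}\big[h(y_{n+1}\mid Z_n,x_{n+1})-h(y_{n+1}\mid Z_n,x_{n+1},V)\big].$$

The second entropy in each term is at most $\frac12\log(2\pi e(\sigma^2+L(n)))$. Because $\theta\sim N(0,\rho^2I/d)$, the first entropies sum to

$$\frac{N-n_1}2\log(2\pi e\sigma^2)+d\,\big[C(T,\rho^2)-C(\delta_1,\rho^2)\big]+o(d).$$

Apply Theorem 3 with squared radius $s_j$ on $n_j\le n<n_{j+1}$, where $n_{J+1}=N$. Using both identities in (3),

$$\begin{aligned}
\liminf\frac{I(\theta;V)}d&\ge C(T,\rho^2)-C(\delta_1,\rho^2)-\sum_{j=1}^J\big[C(\delta_{j+1},s_j)-C(\delta_j,s_j)\big]\\
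&=\sum_{j=1}^J\int_{s_j}^{\rho^2}\frac{M(\delta_j,t)-M(\delta_{j+1},t)}{2t^2}\,dt .
\end{aligned}$$

For $t\in(s_j,s_{j-1})$, the numerators telescope to $M(\delta_j,t)-M(T,t)$. Letting $T\to\infty$ gives

$$\liminf\frac{I(\theta;V)}d\ge\sum_{j=1}^J\int_{s_j}^{s_{j-1}}\frac{M(\delta_j,t)}{2t^2}\,dt. \tag{17}$$

**Step 5.** Let $\bar\Delta=\mathbb E[\Delta\mid\theta,V]$ and $\chi=\mathbb E\|\bar\Delta\|^2/r^4\le1/r^2$. The Gaussian maximum-entropy bound gives

$$I(\theta_0;V\mid\theta)=h(\Delta\mid\theta)-h(\Delta\mid\theta,V)\ge\frac d2\log\frac{1-r^2/\rho^2}{1-r^2\chi}. \tag{18}$$

We show that $\liminf\chi\ge1/s_J$. Let $(X,y,\xi)$ refer to the first $n_J$ samples. Put $e=e_{n_J}$, $c=\sigma^2/s_J$, and

$$S=\frac{\Delta}{r^2}-\frac{X^T\xi}{d\sigma^2},\qquad \bar S=\frac{\bar\Delta}{r^2}-\frac{X^T\xi}{d\sigma^2}.$$

Given $(X,\theta_0,V)$, the vectors $S$ and $y$ are jointly Gaussian. The mean of $S$ is zero, and their cross-covariance is $X^T/d-X^T/d=0$. Hence $\mathbb E[S\mid X,\theta_0,V,y]=0$. Since $e-\Delta$ is a function of these conditioning variables,

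$$\mathbb E[e^TRS]=\mathbb E[\Delta^TRS]=\mathbb E\operatorname{tr}R/d\to\tau .$$

Both $e$ and $R$ are functions of $(\theta,V,X,\xi)$, and $\mathbb E[S\mid\theta,V,X,\xi]=\bar S$. So $\mathbb E[e^TR\bar S]\to\tau$ as well.

The variables $\bar\Delta,X,\xi$ are independent, and $\mathbb ER^2$ is a multiple of the identity. Thus

$$\mathbb E\|R\bar S\|^2=\chi\tau_2+\frac{\tau-c\tau_2}{\sigma^2}+o(1).$$

By (15) and (8), $\mathbb E\|e\|^2\le\sigma^2\tau+o(1)$. Cauchy–Schwarz now yields

$$\tau^2\le\tau^2+\tau\tau_2(\sigma^2\chi-c)+o(1).$$

Therefore $\liminf\chi\ge c/\sigma^2=1/s_J$. Combining (16), (17) and (18), we find that (15) implies

$$\liminf\frac{I(\theta_0;V)}d\ge\frac12\log\frac{1-r^2/\rho^2}{1-r^2/s_J}+\sum_{j=1}^J\int_{s_j}^{s_{j-1}}\frac{M(\delta_j,t)}{2t^2}\,dt. \tag{19}$$

**Step 6.** Return to the original parameters. Suppose first that $D_k>M_k(r^2)$ for all $k$. If no type is active, then $\Phi=0$ and there is nothing to prove. Otherwise define $\tilde s_j$ by

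$$\frac1{\tilde s_j}=\frac1{D_{(j)}}-\frac{\delta_{(j)}+\epsilon}{\tilde\sigma^2+D_{(j)}}.$$

By (2), $\tilde s_j\to s_{(j)}$ as $\epsilon\to0$. So $\rho^2>\tilde s_1>\dots>\tilde s_J>r^2$ for small $\epsilon$.

Statement (12) gives (15) with noise variance $\tilde\sigma^2$, ratios $\delta_{(j)}+\epsilon$ and squared radii $\tilde s_j$. By (11), $B$ is at least the right side of (19) at these parameters. That expression tends to $\Phi(D)$ as $\epsilon\to0$.

Finally, suppose $D_k\le M_k(r^2)$ for some $k$. Apply the same argument to type $k$ alone, with the weaker target $M_k(s)$ for $r^2<s<\rho^2$. The resulting bound on $B$ diverges as $s\downarrow r^2$, which is a contradiction. ∎

### 5.6 Proof of Theorem 3

Put $f(n)=L(n)-M(n/d,s)$. Call $n$ *regular* if $L(n-1)-L(n)\le d^{-1/2}$. Since $L$ is nonincreasing and bounded, only $O(\sqrt d)$ indices are irregular. Since $M$ is smooth, $f(n+1)-f(n)\le\kappa/d$ on $[n_0,Td]$ for some constant $\kappa$.

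> **Proof Outline**
>
> **Step 1.** At regular indices where $f\ge0$, the increment of $f$ is at most $o(1/d)$.
>
> **Step 2.** Summing the increments gives the result.

**Step 1.** We claim that there is a nonnegative sequence $\epsilon_d\to0$ such that $f(n+1)-f(n)\le\epsilon_d/d$ for every regular $n\in[n_0,Td]$ with $f(n)\ge0$.

Suppose not. Then along a subsequence there are such indices $n$ with

$$\liminf\ d\,[f(n+1)-f(n)]>0,\qquad n/d\to\delta,\qquad L(n)\to\ell\ge M(\delta,s).$$

Build $R$ from the first $n$ samples with $c=\sigma^2/s$, and let

$$v=Rx_{n+1}\,(x_{n+1}^Te_n+\xi_{n+1}).$$

This vector is a function of $(V,Z_{n+1})$. Adding the best constant multiple of $v$ to $\mathbb E[\theta\mid V,Z_n]$ shows that

$$L(n)-L(n+1)\ge\frac{(\mathbb E[e_n^Tv])^2}{\mathbb E\|v\|^2}.$$

Integrating over the new sample gives $\mathbb E[e_n^Tv]=\mathbb E[e_n^TRe_n]$ and

$$\mathbb E\|v\|^2=\mathbb E\big[(\sigma^2+\|e_n\|^2)\operatorname{tr}R^2+2\|Re_n\|^2\big]=d\,\big[(\sigma^2+\ell)\tau_2+o(1)\big].$$

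Lemma 2 therefore yields

$$\liminf\ d\,[L(n)-L(n+1)]\ge\frac{\tau^2}{\tau_2}\cdot\frac{\ell^2}{\sigma^2+\ell}\Big(1-\frac{\delta\tau}{1+\tau}\cdot\frac\ell{\sigma^2+\ell}\Big)^{-2}.$$

The right side is increasing in $\ell$, and $\ell\ge\sigma^2\tau$ by (8). At $\ell=\sigma^2\tau$, the bracket equals $\tau^2/\tau_2$ by (7). The right side is then $\sigma^2\tau_2/(1+\tau)$, which equals $-\partial_\delta M(\delta,s)$ by (8). Hence $\limsup d\,[f(n+1)-f(n)]\le0$, a contradiction.

**Step 2.** Let $n\in[n_0,Td]$ have $f(n)\ge0$. Let $n'\ge n_0$ be the smallest index such that $f\ge0$ throughout $[n',n]$. Either $n'=n_0$ or $f(n'-1)<0$, so $f(n')\le\max\{f(n_0),\kappa/d\}$. Summing the regular and irregular increments separately,

$$f(n)\le\max\{f(n_0),\kappa/d\}+T\epsilon_d+O(d^{-1/2}).$$

The right side does not depend on $n$ and tends to zero. ∎

### 5.7 Proofs of Corollaries 1 and 2

**Corollary 1.** Use the random instance of Section 5.5, and take a client of type $k$ satisfying (13). Apply the transportation inequality conditionally on $U$. This couples $(G_i,z_i)$, at mean squared distance $o(d)$, with a standard Gaussian copy independent of $U$.

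The two designs and the two noise vectors then differ by $o_P(\sqrt d)$ in norm, and the two parameters differ by $o_P(1)$. Let $c>0$ be the limiting ridge parameter. The ridge error

$$cR(\psi-\theta_i^\star)+RX^T\xi/d$$

therefore changes by $o_P(1)$ under the coupling. Its norm is at most $2\rho+\|\xi\|/(2\sqrt{cd})$, so the risk changes by $o(1)$.

Pass to a subsequence on which $\mathbb E\|\psi-\theta_0^\star\|^2\to t$. The independent copy has limiting risk

$$c^2\tau_2(r^2+t)+\sigma^2(\tau-c\tau_2).$$

This is also the limiting risk of the same ridge rule, centered at zero, under the prior $N(0,(r^2+t)I/d)$. It is thus at least the Bayes risk $M_k(r^2+t)$ for that prior.

We have $\mathbb E\|\theta_0-\theta_0^\star\|^2\to0$, so (11) and the Gaussian rate-distortion bound give $t\ge\rho_0^2e^{-2B}$. Hence $s_k\ge r^2+\rho_0^2e^{-2B}$ for every $k$, which is the stated bound on $B$. The identity follows from (5) and $B^\star=\Phi$. Each $I_j$ is positive by (3). ∎

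**Corollary 2.** Consider (4) with type $K$ alone constrained. As a function of $s_K\in(r^2,\rho^2]$, it decreases continuously and strictly from $\infty$ to $0$. By Theorems 1 and 2, $D_K^\circ=M_K(s^\circ)$, where $s^\circ<\rho^2$ is the point at which this function equals $B$.

Suppose $D_k<M_k(\rho^2)$ for some $k<K$, so that $s_k<\rho^2$. Adding constraints cannot decrease either term of (4). On the interval $(\max\{s_k,s^\circ\},\rho^2)$, the integrand strictly increases, because $M_k>M_K$. Hence $\Phi(D)>B$, contradicting Theorem 2. ∎
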